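# Adaptive Multi-Objective LQR: The Optimal Regret for Every Preference Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-objective linear quadratic regulator (LQR) when the dynamics $(A,B)$ are unknown and the scalarization weights change over time. For a fixed weight, the optimal regret over $T$ steps is of order $\sqrt T$. We determine the optimal order for every weight schedule that is known in advance, assuming Gaussian noise, positive definite costs, and a known stabilizing gain. Let $D_t$ be the smallest eigenvalue of the scatter matrix of the optimal gains before time $t$. A certainty-equivalent algorithm has expected regret $O\big(\sum_{t\le T}1/(\sqrt t+D_t)\big)$, and this is locally minimax optimal whenever $A\neq0$. The constants depend on the instance, but not on the horizon or the schedule. In particular, a given nonconstant periodic schedule has optimal regret $\Theta(\log T)$ for almost every instance with no more inputs than states. Other schedules realize every exponent in $(0,1/2]$.

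## 1. Introduction

A controller that serves several objectives rarely keeps one compromise forever. A building weighs energy more heavily at peak prices, and a vehicle alternates between comfort and efficiency modes. In multi-objective LQR a compromise is a vector of weights, and each Pareto-optimal gain solves the LQR problem with the corresponding weighted cost (Khargonekar and Rotea 1991). Jadbabaie et al. (2024) proved that finitely many weights approximate the Pareto front, and that the approximation survives when the dynamics are replaced by accurate estimates. They take those estimates as given. We ask what it costs to learn them while the system is running.

With one objective, the cost is of order $\sqrt T$ (Simchowitz and Foster 2020, Cassel et al. 2020). Data collected under a fixed gain $K$ reveal only $A+BK$, so the learner must deviate from the policy it wants to run. With several objectives the desired gain itself moves, and its motion provides information for free. This paper determines how much that information is worth.

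### 1.1 Our Contributions

Throughout, the noise is Gaussian, the costs are positive definite, and a stabilizing gain is known. Regret is measured against the optimal time-varying controller that knows the dynamics and the entire schedule.

**Optimal regret for every schedule** (Theorems 1 and 2). For schedules known in advance, we show that one quantity governs the regret:
$$\Lambda_T=\sum_{t=1}^T\frac1{\sqrt t+D_t}.$$
Here $D_t$ measures how much the optimal gains have varied before time $t$. An algorithm that does not know $D_t$ achieves regret $O(\Lambda_T)$. If $A\ne0$, every policy incurs regret $\Omega(\Lambda_T)$ on some nearby plant. There is no logarithmic gap between the bounds.

**Logarithmic and intermediate rates** (Corollaries 1 and 2). With no more inputs than states, a nonconstant periodic schedule gives $\Theta(\log T)$ regret for almost every instance. For the classical tradeoff between state error and control effort, under rank and dwell-time conditions, $D_t$ can be replaced by the accumulated variance of the weights. A single change of preference can then reduce the optimal regret from $T^{1/2}$ to $T^{1/3}$.

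**Unannounced preferences** (Theorem 3). Suppose the schedule is fixed but revealed online, and each weight is held for a sufficiently long constant time. Then the upper bound grows only by the sum of the squared weight changes.

### 1.2 Related Work

**Adaptive LQR with one objective.** Regret $\widetilde O(\sqrt T)$ goes back to Abbasi-Yadkori and Szepesvári (2011), and Mania et al. (2019) obtained it by certainty equivalence. Wang and Janson (2022) removed the logarithms in probability. The lower bounds of Simchowitz and Foster (2020) and Cassel et al. (2020) build on the identification obstruction of Polderman (1986). We adapt the perturbation directions of Simchowitz and Foster and, like Ziemann and Sandberg (2025), use the van Trees inequality. Faster rates are known when part of the model is given (Cassel et al. 2020) and under identifiability conditions for structured or degenerate problems (Liu 2026, Vignola et al. 2026). These works keep the cost fixed. For changing convex costs, Cassel et al. (2022) prove $\widetilde O(\sqrt T)$ regret against a fixed controller.

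**Exploration through diversity.** That several regulators can restore closed-loop identifiability is classical (Söderström et al. 1976). Closest to our work, Basei et al. (2022) and Szpruch et al. (2021) prove polylogarithmic regret for episodic continuous-time problems whose time-varying optimal policy is assumed to identify the model. Related effects occur in contextual bandits (Bastani et al. 2021) and federated reinforcement learning (Woo et al. 2026). We treat a single trajectory with no identifiability assumption, and prove matching bounds for each schedule. To our knowledge, no such characterization was known. Our rule of probing only when the information falls below $\sqrt t$ follows dynamic pricing (den Boer and Zwart 2014, Keskin and Zeevi 2014).

## 2. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{L^p}$ for the norm of a random variable. The probability simplex is $\Delta([m])$. The letter $\tau$ always denotes a power of two.

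### 2.1 Multi-Objective LQR with a Preference Schedule

The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^d$ satisfy
$$x_{t+1}=\theta z_t+\xi_t,\qquad \theta=[A\ \ B],\qquad z_t=(x_t,u_t),\qquad x_1=\xi_0,$$
where the $\xi_t\sim N(0,I_n)$ are independent. There are $m$ objectives $(Q_i,R_i)$. For $w\in\Delta([m])$, let $Q_w=\sum_iw_iQ_i$ and $R_w=\sum_iw_iR_i$.

**Assumption 1.** *The cost matrices are known and satisfy $I\preceq Q_i,R_i\preceq\Gamma I$. The learner knows a gain $K_{\rm s}$ for which $A+BK_{\rm s}$ has spectral radius less than one.*

This assumption is in force throughout. A *schedule* is a deterministic sequence $w_1,\dots,w_T\in\Delta([m])$. A policy pays
$$\sum_{t=1}^T\big(x_t^\top Q_{w_t}x_t+u_t^\top R_{w_t}u_t\big)+x_{T+1}^\top Q_{w_T}x_{T+1}.$$
When $\theta$ is known, the optimal policy is $u_t=K_t(\theta)x_t$, where $P_{T+1}=Q_{w_T}$ and
$$\begin{aligned}S_t&=R_{w_t}+B^\top P_{t+1}B,& K_t&=-S_t^{-1}B^\top P_{t+1}A,\\ L_t&=A+BK_t,& P_t&=Q_{w_t}+K_t^\top R_{w_t}K_t+L_t^\top P_{t+1}L_t.\end{aligned}\tag{1}$$
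The stationary Pareto-optimal gain for a fixed weight $w$ is denoted $K_w^\infty(\theta)$.

The *regret* is the expected cost of a policy minus the optimal expected cost. Completing the square gives
$$\mathrm{Reg}_T(\theta)=\sum_{t=1}^T\mathbb E\big[(u_t-K_tx_t)^\top S_t(u_t-K_tx_t)\big].\tag{2}$$

### 2.2 Diversity of the Optimal Gains

For gains $F_1,F_2,\dots\in\mathbb R^{d\times n}$, let $\bar F_t$ be the mean of $F_1,\dots,F_{t-1}$. Set $D_1[F]=0$ and
$$D_t[F]=\lambda_{\min}\Big(\sum_{s<t}(F_s-\bar F_t)(F_s-\bar F_t)^\top\Big).$$

**Definition 1.** The *diversity* of a schedule at $\theta$ is $D_t=D_t[K(\theta)]$. We also write
$$N_t=\sqrt t+D_t,\qquad \Lambda_T(\theta)=\sum_{t=1}^T\frac1{N_t}.$$

Thus $D_t$ is small when some combination of the inputs has followed nearly the same feedback law at all earlier times.

A schedule has *dwell time* $h$ if every maximal run of equal weights, except possibly the last, has length at least $h$.

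## 3. Main Results

**Algorithm.** The algorithm uses a *planner*, which assigns a gain $F_t(\theta')$ to each time $t$ and model $\theta'$. Let $V_t=\sum_{s<t}z_sz_s^\top$, and draw independent $\eta_t\sim N(0,I_d)$. For $\tau=1,2,4,\dots$, epoch $\tau$ consists of the times $\tau\le t<2\tau$ and has three stages.

1. If $\lambda_{\min}(V_\tau)<\sqrt\tau$, *probe* by playing $u_t=K_{\rm s}x_t+\eta_t$ for $\lceil\sqrt\tau\rceil$ steps.
2. At the current time $\tau'$, compute the least-squares estimate $\hat\theta_\tau=\big(\sum_{s<\tau'}x_{s+1}z_s^\top\big)V_{\tau'}^\dagger$.
3. For the rest of the epoch, play $u_t=F_t(\hat\theta_\tau)x_t$. As a safeguard, if this input would ever differ from $K_{\rm s}x_t$ by more than $\tau$ in norm, play $K_{\rm s}x_t$ from that time until the epoch ends.

**Uniform constants.** In the theorems and lemmas, positive constants such as $c,C,r$ and $\gamma<1$ depend only on $(\theta,K_{\rm s},\Gamma,n,d)$. They never depend on $T$, $m$, or the schedule. The constants in the upper bounds are uniform over a neighborhood of $\theta$. In the corollaries, constants may also depend on the cost matrices and the periodic pattern.

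**Theorem 1.** *For every $T$ and every schedule, the algorithm with planner $F_t=K_t$ satisfies*
$$\mathrm{Reg}_T(\theta)\le C\Lambda_T(\theta).$$

The proof also gives $\mathbb E\min\{1,\|\hat\theta_\tau-\theta\|^2\}\le C/N_\tau$ for $\tau\le T$. It bounds the expected number of probing steps by $C\sum_{\tau\le T}\tau^{3/2}/N_\tau^2$. When $D_t$ grows linearly, the estimates needed by Jadbabaie et al. (2024) therefore converge at the parametric rate, with a bounded expected amount of probing.

**Theorem 2.** *Suppose $A\ne0$. There are constants $c_0,c,C,T_0$ such that, for every $T\ge T_0$ and every schedule, the ball*
$$\mathcal B=\{\theta':\|\theta'-\theta\|\le c_0\Lambda_T(\theta)^{-1/2}\}$$
*satisfies*
$$c\Lambda_T(\theta)\le\inf_{\text{policies}}\ \sup_{\theta'\in\mathcal B}\mathrm{Reg}_T(\theta')\le C\Lambda_T(\theta).$$
*The infimum is over all randomized causal policies, which may know the schedule and the ball. The algorithm of Theorem 1 attains the upper bound.*

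**Explicit rates.** Periodic schedules admit only two rates.

**Corollary 1.** *Fix a periodic weight sequence and suppose $A\ne0$. The gains (1) converge to a periodic sequence as $T\to\infty$. If the scatter matrix of these limiting gains over one period is nonsingular, then $\Lambda_T\asymp\log T$. Otherwise $\Lambda_T\asymp\sqrt T$.*

*If the weight sequence is nonconstant and $d\le n$, the first case holds for Lebesgue-almost every choice of stabilizable $(A,B)$ and of $Q_i,R_i\succ I$.*

For the tradeoff between state error and control effort, the rate can be read directly from the weights.

**Corollary 2.** *Let $m=2$, $Q_i=q_iQ$ and $R_i=r_iR$, where $Q,R\succ0$ and $q_1/r_1\ne q_2/r_2$. Suppose $A$ is invertible and $B$ has full column rank. Write $w_t=(\omega_t,1-\omega_t)$ and $\mathrm{Var}_t=\sum_{s<t}(\omega_s-\bar\omega_t)^2$, where $\bar\omega_t$ is the mean of $\omega_1,\dots,\omega_{t-1}$. There is an $h$ such that, uniformly over schedules with dwell time $h$,*
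$$\Lambda_T\asymp\sum_{t=1}^T\frac1{\sqrt t+\mathrm{Var}_t}.$$

In this setting, schedules that use two fixed weights give the following rates.

| Schedule | Optimal regret |
|---|---|
| The rarer weight occupies $O(\sqrt t)$ of the first $t$ steps | $\sqrt T$ |
| It occupies $\Theta(t^a)$ of them, with $1/2<a<1$ | $T^{1-a}$ |
| It occupies a constant fraction of them | $\log T$ |
| The weight changes once, at time $T^{2/3}$ | $T^{1/3}$ |

**Unannounced preferences.** The planner $K_t$ uses future weights. The next result uses only the current one.

**Theorem 3.** *Let $F_t(\theta')=K^\infty_{w_t}(\theta')$ when $\theta'$ is stabilizable, and $F_t(\theta')=K_{\rm s}$ otherwise. There is a constant $h$ such that, for every schedule with dwell time $h$,*
$$\mathrm{Reg}_T(\theta)\le C\Big(\Lambda_T(\theta)+\sum_{t<T}\|w_{t+1}-w_t\|_1^2\Big).$$

For example, in the setting of Corollary 2, alternating two weights on runs of doubling length gives $O(\log T)$ regret without knowledge of the future.

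*Proof Sketch.* Running the optimal gains supplies information $D_t$ in the least excited direction, and probing raises it to at least $\sqrt t$. This suggests a squared estimation error of $1/N_t$. However, the learner runs estimated gains, so its errors alter the data it collects. The usual self-normalized bound also loses a logarithm (Lai and Wei 1982). We address both issues by comparing the random Gram matrix with a deterministic one. Past errors then enter the next error bound only logarithmically, and the resulting recursion is bounded.

For the lower bound, we find perturbations of $\theta$ that change the optimal gain but are nearly invisible along the optimal trajectory. A single prior on $\mathcal B$ lets us add their contributions over all epochs. $\square$

## 4. Perturbation Theory for the Riccati Recursion

**Notation.** Let $J_t=\begin{bmatrix}I\\K_t\end{bmatrix}$ and $M_t=(P_{t+1}^{-1}+BR_{w_t}^{-1}B^\top)^{-1}$. The matrix inversion lemma gives
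$$P_{t+1}L_t=M_tA,\qquad K_t=-R_{w_t}^{-1}B^\top M_tA.\tag{3}$$
A dot denotes differentiation with respect to $\theta$ in a direction $H=[H_A\ \ H_B]$. Differentiating (1) and the optimality condition $R_{w_t}K_t+B^\top P_{t+1}L_t=0$ yields $\dot P_{T+1}=0$ and
$$\dot P_t=L_t^\top\dot P_{t+1}L_t+L_t^\top P_{t+1}HJ_t+J_t^\top H^\top P_{t+1}L_t,\tag{4}$$
$$S_t\dot K_t=-H_B^\top M_tA-B^\top P_{t+1}HJ_t-B^\top\dot P_{t+1}L_t.\tag{5}$$

### 4.1 Bounds That Are Uniform over Schedules

**Lemma 1.** *There are $r,c,C,\gamma$ such that the following hold for all schedules and all $\theta'=[A'\ B']$ and $\theta''$ within distance $r$ of $\theta$.*

*(a) At $\theta'$, we have $I\preceq P_t,S_t\preceq CI$ and $M_t\succeq cI$. The gain $K_t$ and its first two derivatives are bounded by $C$.*

*(b) Any product of $k$ consecutive matrices $A'+B'K_t(\theta'')$, taken in time order, has norm at most $C\gamma^k$.*

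*(c) Consider two schedules $w,\tilde w$, with any terminal matrices that are at least $I$ and bounded by a constant. Their Riccati solutions satisfy*
$$\|P_t-\tilde P_t\|+\|K_t-\tilde K_t\|\le C\sum_{k=t}^T\gamma^{k-t}\|w_k-\tilde w_k\|_1+C\gamma^{T-t}.$$

*Proof.* The gain $K_{\rm s}$ stabilizes all plants near $\theta$ uniformly. Comparison with its noise-free cost gives $P_t\preceq CI$, and (1) gives $P_t\succeq I$. The bounds on $S_t$, $M_t$ and $K_t$ follow. Moreover,
$$L_t^\top P_{t+1}L_t\preceq P_t-I\preceq(1-1/C)P_t,$$
which proves (b) when $\theta''=\theta'$. Summing (4) now gives
$$\|\dot P_t\|\le C\sum_{k=t}^T\gamma^{k-t}\|HJ_k\|.\tag{6}$$
Hence (5) bounds $\dot K_t$. Differentiating (4) again gives the same recursion for $\ddot P_t$ with bounded forcing, and then (5) bounds $\ddot K_t$.

In particular, $K_t$ is uniformly Lipschitz. After shrinking $r$, the matrix $L=A'+B'K_t(\theta'')$ satisfies $L^\top P_{t+1}(\theta')L\preceq P_t(\theta')-I/2$. This proves (b).

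For (c), interpolate linearly between the two schedules and terminal matrices. The preceding bounds hold along the interpolation. Derivatives along it obey
$$\dot P_t=L_t^\top\dot P_{t+1}L_t+\dot Q_{w_t}+K_t^\top\dot R_{w_t}K_t,\qquad S_t\dot K_t=-\dot R_{w_t}K_t-B^\top\dot P_{t+1}L_t.$$
Summing the first equation and integrating along the segment proves the claim. $\square$

Taking a constant schedule and letting $T\to\infty$ shows that the stationary gains $K_w^\infty$ satisfy the same norm, Lipschitz and stability bounds. Comparing with constant schedules in (c) gives
$$\|K_s-K_{w_s}^\infty\|\le C\sum_{k=s}^{T-1}\gamma^{k-s}\|w_{k+1}-w_k\|_1+C\gamma^{T-s}.$$
By Young's convolution inequality, for every $t\le T+1$,
$$\sum_{s<t}\|K_s-K_{w_s}^\infty\|^2\le C\Big(1+\sum_{s<t-1}\|w_{s+1}-w_s\|_1^2\Big).\tag{7}$$

### 4.2 Diversity and Hard Directions

**Lemma 2.** *Let $F,F'$ be uniformly bounded sequences of gains.*

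*(a) $D_t[F]$ is nondecreasing and at most $Ct$. Also,*
$$\big|D_t[F]^{1/2}-D_t[F']^{1/2}\big|^2\le\sum_{s<t}\|F_s-F'_s\|^2.$$

*(b) $\lambda_{\min}\Big(\sum_{s<t}\begin{bmatrix}I\\F_s\end{bmatrix}\begin{bmatrix}I\\F_s\end{bmatrix}^\top\Big)\ge cD_t[F]$.*

*(c) With $N_t$ and $\Lambda_T$ formed from $D_t[F]$, we have $\Lambda_T\ge\max\{1,c\log T\}$ and $t/\Lambda_T\le N_t$ for $t\le T$. Moreover,*
$$\Lambda_T\le\sum_{\tau\le T}\frac\tau{N_\tau}\le2\Lambda_T.$$

*Proof.* Part (a) follows from the formula
$$D_t[F]=\min_{|a|=1}\min_v\sum_{s<t}|F_s^\top a+v|^2.\tag{8}$$
For (b), take any $v\in\mathbb R^n$ and $a\in\mathbb R^d$. Since $t-1\ge cD_t[F]$ and $\bar F_t$ is bounded,
$$\sum_{s<t}|v+F_s^\top a|^2\ge(t-1)|v+\bar F_t^\top a|^2+D_t[F]\,|a|^2\ge cD_t[F]\,(|v|^2+|a|^2).$$
For (c), use $N_1=1$, $N_t\le Ct$, and the monotonicity of $N_t$. The last two inequalities follow by grouping the terms of $\Lambda_T$ over $[\tau,2\tau)$ and over $(\tau/2,\tau]$, respectively. $\square$

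The next lemma supplies the perturbations for the lower bound.

**Lemma 3.** *Suppose $A\ne0$. There is a constant $\tau_1$ such that, whenever $\tau_1\le\tau\le T$, at least $\tau/4$ of the times $t\in[\tau/2,\tau)$ admit a direction $H$ with*
$$\|H\|\le C,\qquad\|\dot K_t(\theta)\|\ge c,\qquad\sum_{s<\tau}\|HJ_s\|^2\le CD_\tau.$$

*Proof.* Let $\kappa>0$ be a small constant.

*Case 1: $D_\tau\le\kappa\tau$.* Let $a$ be a unit eigenvector attaining $D_\tau$, and put $\alpha_s=|a^\top(K_s-\bar K_\tau)|$. Then $\alpha_s\le C$ for all $s$, and $\sum_{s<\tau}\alpha_s^2=D_\tau$.

Given $t$, choose a unit vector $b$ with $|b^\top M_tA|=\|M_tA\|$. This norm is at least a constant $c_1>0$, because $A\ne0$ and $M_t\succeq cI$. Take $H=ba^\top[-\bar K_\tau\ \ I]$, so that $\|HJ_s\|=\alpha_s$. Equations (5) and (6) give
$$\|S_t\dot K_t\|\ge c_1-C\beta_t,\qquad\beta_t=\sum_{k=t}^T\gamma^{k-t}\alpha_k.$$
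Young's inequality gives $\sum_{t<\tau}\beta_t^2\le C(D_\tau+1)$, where the terms with $k\ge\tau$ account for the additive constant. Thus $C\beta_t>c_1/2$ for at most $C'(\kappa\tau+1)$ times $t<\tau$. This number is at most $\tau/4$ if $\kappa$ is small and $\tau_1$ is large.

*Case 2: $D_\tau>\kappa\tau$.* Here $B\ne0$, since otherwise every $K_t$ vanishes. Any bounded $H$ satisfies the third condition, so it suffices to bound $\dot K_t$ from below.

If $A$ is invertible, take $H=[A\ \ 0]$. By (3) and (4), $\dot P_t=L_t^\top\dot P_{t+1}L_t+2A^\top M_tA$. Hence $\dot P_t\succeq0$ and $\dot M_t\succeq0$ for all $t$. Differentiating (3) gives
$$\dot K_t=-R_{w_t}^{-1}B^\top(M_t+\dot M_t)A,$$
whose norm is at least $c\|B\|\sigma_{\min}(A)$.

If $A$ is singular, choose unit vectors $x\in\ker A$ and $a$ with $Ba\ne0$. Take $H=[Bax^\top\ \ 0]$. By (3), $L_tx=0$. Therefore (5) gives $S_t\dot K_tx=-B^\top P_{t+1}Ba$, whose norm is at least $|Ba|^2$. $\square$

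## 5. Proofs of Main Results

### 5.1 Upper Bounds

Call a planner *regular at $\theta$* if three properties hold uniformly for $\|\theta'-\theta\|\le r$:

- $\|F_t(\theta')\|\le C$;
- $\|F_t(\theta')-F_t(\theta)\|\le C\|\theta'-\theta\|$;
- products of $k$ consecutive matrices $A+BF_t(\theta')$ have norm at most $C\gamma^k$.

**Proposition 1.** *For a regular planner, the algorithm satisfies $\sup_t\mathbb E|x_t|^2\le C$ and*
$$\sum_{t=1}^T\mathbb E|u_t-F_t(\theta)x_t|^2\le C\sum_{t=1}^T\frac1{\sqrt t+D_t[F(\theta)]}.$$

*Proof.* Set $F_t=K_{\rm s}$ for $t>T$, so that the last epoch can be completed. Enlarge $\gamma$, if necessary, to bound the decay of $A+BK_{\rm s}$ as well. In this proof, $J_t$ and $N_t$ are formed from $F_t(\theta)$. Define
$$e_t=u_t-F_t(\theta)x_t,\qquad E_\tau=\sum_{t<\tau}|e_t|^2,\qquad Y_\tau=1+\frac{E_\tau}{\sqrt\tau},\qquad U_\tau=\sqrt\tau I+\sum_{t<\tau}J_tJ_t^\top.$$
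The matrix $U_\tau$ is deterministic, and $U_\tau\succeq cN_\tau I$ by Lemma 2(b).

We say that an event indexed by $\tau$ holds *typically* if it fails with probability at most $C_p\tau^{-p}$ for every $p$.

**Step 1: Crude moments.** The difference $u_t-K_{\rm s}x_t$ is either $\eta_t$ or has norm at most $t$. Stability of $A+BK_{\rm s}$ therefore gives $\||z_t|\|_{L^p}\le C_pt$. By Hölder's inequality, the complement of a typical event contributes $O(1/\tau)$ to each moment of $z_t$, $e_t$, or their epoch sums that we use below.

**Step 2: The Gram matrix.** Apply Lemma 4 of the appendix to the vectors $J_tx_t$ with $t<\tau$. Their conditional covariances are $J_tJ_t^\top$. Since $z_t=J_tx_t+(0,e_t)$,
$$V_\tau\succeq\tfrac12\sum_{t<\tau}J_tx_tx_t^\top J_t^\top-E_\tau I.$$
Thus, typically,
$$U_\tau\preceq C\big(V_\tau+\sqrt\tau\,Y_\tau I\big).\tag{9}$$
Probing requires $\lambda_{\min}(V_\tau)<\sqrt\tau$. Hence (9) implies
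$$\mathbf 1\{\text{epoch }\tau\text{ probes}\}\le C\sqrt\tau\,Y_\tau/N_\tau.\tag{10}$$

Next apply Lemma 4 to $(x_t,K_{\rm s}x_t+\eta_t)$ for $\tau\le t<\tau+\lceil\sqrt\tau\rceil$. These vectors have conditional covariance at least $cI$, and they equal $z_t$ if the epoch probes. If it does not probe, then $V_\tau\succeq\sqrt\tau I$ already. In either case, typically $V_{\tau'}\succeq c\sqrt\tau I$. Combining this with (9) gives $U_\tau\preceq C_1Y_\tau V_{\tau'}$ for a constant $C_1$.

**Step 3: Estimation error.** Put
$$\mu_\tau=2+C_1Y_\tau+\operatorname{Tr}(U_\tau^{-1}V_{\tau'}).$$
Typically, $\mu_\tau^{-1}U_\tau\preceq V_{\tau'}\preceq\mu_\tau U_\tau$. Let $Z$ be the random variable from Lemma 5, and set $G_\tau=Z+\log\mu_\tau$. That lemma and Step 2 give, typically,
$$\|\hat\theta_\tau-\theta\|^2\le CG_\tau\min\Big\{\frac1{\sqrt\tau},\frac{Y_\tau}{N_\tau}\Big\}.\tag{11}$$
Markov's inequality, applied to $e^Z$ and $\mu_\tau$, gives
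$$\|G_\tau\|_{L^p}\le C_p\log(2+\mathbb E\mu_\tau).\tag{12}$$
By Step 1, $\mathbb E\mu_\tau$ is at most polynomial in $\tau$. Hence typically $G_\tau\le\tau^{1/4}$ and $\|\hat\theta_\tau-\theta\|\le r$.

**Step 4: State bounds.** Let
$$\nu_t=1+|\eta_t|+\sum_{s=0}^{t-1}\gamma^{t-1-s}(|\xi_s|+|\eta_s|).$$
All moments of $\nu_t$ are bounded uniformly in $t$.

Typically, both $\hat\theta_{\tau/2}$ and $\hat\theta_\tau$ are within $r$ of $\theta$. The interval $[\tau/2,2\tau)$ then splits into at most six segments, each with uniformly exponentially stable closed-loop dynamics. This holds whether or not the safeguard is used. Therefore, typically,
$$|x_t|\le C\gamma^{\tau/2}|x_{\tau/2}|+C\nu_t\le C'\nu_t\qquad(\tau\le t<2\tau).$$
Also, typically $\nu_t\le\sqrt\tau$ throughout the epoch, so the safeguard is not triggered. On this event $|z_t|\le C\nu_t$, and
$$E_{2\tau}-E_\tau\le C\,\mathbf 1\{\text{epoch }\tau\text{ probes}\}\sum_{t=\tau}^{\tau+\lceil\sqrt\tau\rceil-1}\nu_t^2+C\|\hat\theta_\tau-\theta\|^2\sum_{t=\tau}^{2\tau-1}\nu_t^2.\tag{13}$$
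Together with Step 1, this shows that $\sup_t\mathbb E|z_t|^2\le C$.

**Step 5: Closing the recursion.** Because $U_\tau$ is deterministic and at least $\sqrt\tau I$,
$$\mathbb E\operatorname{Tr}(U_\tau^{-1}V_{\tau'})\le2\sum_{t<\tau}\operatorname{Tr}(U_\tau^{-1}J_tJ_t^\top)\,\mathbb E|x_t|^2+\frac{2\,\mathbb EE_\tau}{\sqrt\tau}+C\le C\,\mathbb EY_\tau.$$
The additive constant accounts for the at most $\lceil\sqrt\tau\rceil$ probing steps. Thus (12) becomes $\|G_\tau\|_{L^p}\le C_p\log(2+\|Y_\tau\|_{L^2})$.

Insert the first bound of (11) into (13), bound the indicator by one, and use Hölder's inequality. This gives
$$\|E_{2\tau}-E_\tau\|_{L^2}\le C\sqrt\tau\log(2+\|Y_\tau\|_{L^2}).$$
Consequently,
$$\|Y_{2\tau}\|_{L^2}\le2^{-1/2}\|Y_\tau\|_{L^2}+C\log(2+\|Y_\tau\|_{L^2}).$$
The right side is at most $0.9\|Y_\tau\|_{L^2}+C'$, and $Y_1=1$. Hence $\|Y_\tau\|_{L^2}$ is bounded uniformly in $\tau$, and so is every moment of $G_\tau$.

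**Step 6: Summation.** Now insert (10) and the second bound of (11) into (13). Hölder's inequality gives
$$\mathbb E(E_{2\tau}-E_\tau)\le C\tau/N_\tau.$$
The atypical contribution is absorbed because $N_\tau\le C\tau$. Summing over $\tau\le T$ and applying Lemma 2(c) finishes the proof. $\square$

*Proof of Theorem 1.* The planner $K_t$ is regular by Lemma 1. Apply Proposition 1 and (2).

The estimation bound stated after the theorem follows from (11) and Step 5. For the probing bound, (10) and Chebyshev's inequality show that epoch $\tau$ probes with probability at most $C\tau/N_\tau^2$. $\square$

*Proof of Theorem 3.* The stationary gains are uniformly bounded and Lipschitz near $\theta$. A run of length $k$ has a transition matrix of norm at most $C\gamma^k$. For large $h$, this is at most $\gamma^{k/2}$ whenever $k\ge h$. Any time window contains at most two shorter pieces of runs, so the planner is regular.

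Let $\Pi=C(1+\sum_{t<T}\|w_{t+1}-w_t\|_1^2)$ be the bound in (7). By (2) and Proposition 1,
$$\mathrm{Reg}_T(\theta)\le C\sum_{t\le T}\frac1{\sqrt t+D_t[F(\theta)]}+C\Pi.$$
Lemma 2(a) gives $D_t\le2D_t[F(\theta)]+2\Pi$. The terms with $t\ge\Pi^2$ are therefore at most $3/N_t$. The remaining terms sum to at most $2\Pi$. $\square$

### 5.2 The Lower Bound

*Proof of Theorem 2.* Write $\Lambda=\Lambda_T(\theta)$ and $\rho=c_0\Lambda^{-1/2}$, where $c_0\le r$ will be chosen small. The quantities $D_t$, $N_t$ and $J_t$ are evaluated at $\theta$.

For $\theta'\in\mathcal B$, Lemmas 1 and 2 give
$$\big|D_t(\theta')^{1/2}-D_t^{1/2}\big|\le C\rho\sqrt t\le Cc_0\sqrt{N_t}.$$
For small $c_0$, this implies $N_t(\theta')\ge N_t/4$, and hence $\Lambda_T(\theta')\le4\Lambda$. The upper bound now follows from Theorem 1.

**Step 1: A prior.** Fix a policy. We may assume that its regret is at most $\Lambda$ throughout $\mathcal B$, since otherwise there is nothing to prove.

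Draw $\theta'=\theta+\rho\zeta$, where $\zeta$ has density proportional to $(1-\|\zeta\|_F^2)_+^2$. This prior is continuously differentiable and supported in $\mathcal B$. Its Fisher information in any bounded direction is at most $C\rho^{-2}$. From now on, expectations include the prior.

Put $e_t=u_t-K_t(\theta')x_t$. By (2),
$$\sum_t\mathbb E|e_t|^2\le\sup_{\mathcal B}\mathrm{Reg}_T\le\Lambda.\tag{14}$$
Since $x_{t+1}=L_t(\theta')x_t+B'e_t+\xi_t$, Lemma 1(b) gives
$$\mathbb E|x_t|^2\le C\Big(1+\sum_{s<t}\gamma^{t-s}\,\mathbb E|e_s|^2\Big)\le C'\Lambda.\tag{15}$$

**Step 2: An error bound at one time.** Fix $\tau$, $t$ and $H$ as in Lemma 3. We use the integration by parts behind the van Trees inequality (Gill and Levit 1995).

Let $q$ be the joint density of $\theta'$ and the history up to time $t$, including the policy's random seed. The inputs are functions of the history, so $\theta'$ enters $q$ only through the prior and the Gaussian transitions. The score in direction $H$ is
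$$\psi=\partial_H\log(\text{prior})+\sum_{s<t}\xi_s^\top Hz_s.$$

Let $g$ be the unit vector in the direction of $\dot K_t(\theta)x_t$. It is defined almost surely and depends only on the history. For each history, $g^\top e_t\,q$ is a continuously differentiable, compactly supported function of $\theta'$. Its directional derivative therefore integrates to zero. Integrating over histories and applying Cauchy–Schwarz gives
$$\mathbb E\big[g^\top\dot K_t(\theta')x_t\big]=\mathbb E\big[g^\top e_t\,\psi\big]\le\big(\mathbb E|e_t|^2\ \mathbb E\psi^2\big)^{1/2}.\tag{16}$$
The exchange of integrals is justified by (14), (15), and the bound on $\mathbb E\psi^2$ below.

The state $x_t$ contains the independent centered noise $\xi_{t-1}$. By Jensen's inequality and Lemma 3,
$$\mathbb E|\dot K_t(\theta)x_t|\ge\mathbb E|\dot K_t(\theta)\xi_{t-1}|\ge c.$$
The second-derivative bound in Lemma 1 and (15) show that the left side of (16) is at least $c-C\rho\sqrt\Lambda=c-Cc_0$. Fix $c_0$ so that this is at least $c/2$.

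It remains to bound the score. Write
$$Hz_s=HJ_sx_s+H_B\big(K_s(\theta')-K_s(\theta)\big)x_s+H_Be_s.$$
The terms in $\psi$ are orthogonal. Using (14), the first inequality of (15), and Lemma 3, we obtain
$$\begin{aligned}\mathbb E\psi^2&\le C\rho^{-2}+C\sum_{s<\tau}\big(\|HJ_s\|^2+\rho^2\big)\mathbb E|x_s|^2+C\Lambda\\&\le C(\Lambda+D_\tau+\tau/\Lambda)\le C'(\Lambda+N_\tau).\end{aligned}$$
The last step uses Lemma 2(c). Hence (16) yields
$$\mathbb E|e_t|^2\ge\frac c{\Lambda+N_\tau}.\tag{17}$$

**Step 3: Summation.** Since $\Lambda\ge c\log T$, we can choose $T_0$ so that $\Lambda^2/49\ge\tau_1$. For $\tau\ge\Lambda^2/49$ we have $\Lambda\le7N_\tau$. Sum (17) over the $\tau/4$ times provided by Lemma 3, and then over these $\tau$. Lemma 2(c) gives
$$\sup_{\mathcal B}\mathrm{Reg}_T\ge c\sum_{\Lambda^2/49\le\tau\le T}\frac\tau{N_\tau}\ge c\Big(\Lambda-\sum_{\tau<\Lambda^2/49}\sqrt\tau\Big).$$
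The last sum is geometric and is at most $(\Lambda/7)/(1-2^{-1/2})\le\Lambda/2$. This proves the lower bound. $\square$

The proofs of Corollaries 1 and 2 are in Appendix A.2.

## 6. Conclusion

We determined the optimal order of regret in multi-objective LQR for every schedule known in advance and every plant with $A\neq0$, given a stabilizing gain. The familiar $\sqrt T$ rate is the case in which the optimal gains vary too little to identify the model. As their diversity increases, the rate falls to $\log T$.

Two questions remain. Our constants do not capture the sharp dependence on dimension, which Simchowitz and Foster (2020) established for a fixed objective. That dependence should involve all eigenvalues of the scatter matrix. Our result for unannounced preferences also requires a dwell time and a schedule that does not react to the state, and it would be useful to remove both restrictions.

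## Appendix A. Auxiliary Lemmas and Omitted Proofs

### A.1 Probabilistic Lemmas

Let $\mathcal F_s$ be generated by $\xi_0,\dots,\xi_{s-1}$ and $\eta_1,\dots,\eta_s$.

**Lemma 4.** *Let $\phi_s\in\mathbb R^{n+d}$ be $\mathcal F_s$-measurable, with $s$ ranging over a fixed set of at most $2\tau$ times. Suppose that, given $\mathcal F_{s-1}$, the vector $\phi_s$ is Gaussian with deterministic covariance $\Sigma_s\preceq CI$. Suppose also that $\||\phi_s|\|_{L^p}\le C_p\tau$ for all $p$. Then, typically,*
$$\sum_s\phi_s\phi_s^\top\succeq c\sum_s\Sigma_s-\tau^{1/4}I.$$

*Proof.* Fix a unit vector $v$ and let $\sigma_s^2=v^\top\Sigma_sv$. Whatever the conditional mean,
$$\mathbb E\big[e^{-(v^\top\phi_s)^2}\mid\mathcal F_{s-1}\big]\le(1+2\sigma_s^2)^{-1/2}\le e^{-c\sigma_s^2}.$$
Iterating and applying Markov's inequality shows that
$$\sum_s(v^\top\phi_s)^2\ge c\sum_s\sigma_s^2-\tau^{1/4}/2$$
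except with probability $e^{-\tau^{1/4}/2}$. Take a union bound over a $\tau^{-5}$-net of the sphere, which has polynomial size. Typically $\sum_s|\phi_s|^2\le\tau^4$, so passing from the net to the sphere costs only $O(1/\tau)$. $\square$

**Lemma 5.** *Let $U\succ0$ be deterministic and let $V=V_{\tau'}$. There is a random variable $Z\ge0$ with $\mathbb Ee^Z\le1+2n$ such that, for any random $\mu\ge2$,*
$$\|\hat\theta_\tau-\theta\|^2\le\frac{C(Z+\log\mu)}{\lambda_{\min}(V)}\quad\text{on the event}\quad\mu^{-1}U\preceq V\preceq\mu U.$$

*Proof.* We use the method of mixtures (de la Peña et al. 2004, Abbasi-Yadkori et al. 2011) at all dyadic scales of $U$. For $i\in[n]$, let $\chi_i=\sum_{s<\tau'}z_s\xi_{s,i}$. The event $\{s<\tau'\}$ belongs to $\mathcal F_s$, so
$$\mathbb E\exp\big(v^\top\chi_i-v^\top Vv/2\big)\le1\quad\text{for every }v.$$
Put $U_j=2^{-j}U$ for $j\ge0$. Integrating over $v\sim N(0,U_j^{-1})$ shows that
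$$X_{ij}=\Big(\frac{\det U_j}{\det(U_j+V)}\Big)^{1/2}\exp\Big(\tfrac12\chi_i^\top(U_j+V)^{-1}\chi_i\Big)$$
has mean at most one. Define $Z=\log\big(1+\sum_{i,j}2^{-j}X_{ij}\big)$, which satisfies the stated moment bound.

On the event in the lemma, take $j=\lceil\log_2\mu\rceil$. Then $U_j\preceq V\preceq2\mu^2U_j$, and therefore
$$\chi_i^\top V^{-1}\chi_i\le2\chi_i^\top(U_j+V)^{-1}\chi_i\le4(Z+j\log2)+2(n+d)\log(1+2\mu^2).$$
The $i$th row of $\hat\theta_\tau-\theta$ is $\chi_i^\top V^{-1}$. Summing over the rows proves the claim. $\square$

### A.2 Proofs of the Corollaries

*Proof of Corollary 1.* Let $p$ be the period. Lemma 1(c) shows that the Riccati solutions converge as $T\to\infty$ to the unique positive definite periodic solution. Its gains satisfy $\|K_t-K_t^{\rm per}\|\le C\gamma^{T-t}$. By Lemma 2(a), $D_t^{1/2}$ and $D_t[K^{\rm per}]^{1/2}$ differ by at most a constant.

Let $\Sigma$ be the scatter matrix of $K^{\rm per}$ over one period. If $\Sigma$ is singular, then $a^\top K_t^{\rm per}$ is constant for some unit vector $a$. Thus $D_t[K^{\rm per}]=0$ and $\Lambda_T\asymp\sqrt T$. Otherwise, (8) gives $D_t[K^{\rm per}]\ge\lfloor(t-1)/p\rfloor\lambda_{\min}(\Sigma)$, and so $\Lambda_T\asymp\log T$.

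For the last claim, note that the set of instances is open. It is also connected: scaling $(A,B)$ toward zero preserves stabilizability, and the set of costs is convex. The periodic solution is a fixed point of the $p$-step Riccati map. The derivative of that map is $X\mapsto\Phi^\top X\Phi$, where $\Phi$ is the stable closed-loop transition over one period. By the analytic implicit function theorem, $\det\Sigma$ is a real-analytic function of the instance.

It suffices to find one instance with $\det\Sigma\ne0$. Take $A=I/2$, $B=[I_d\ \ 0]^\top$, $R_i=2I$, and $Q_i=q_iI$. Choose the $q_i>1$ so that $\tilde q_t=\sum_iw_{t,i}q_i$ is nonconstant. The problem decouples, and $K_t^{\rm per}=k_t[I_d\ \ 0]$ with
$$k_t=-\frac{y_{t+1}}{2(2+y_{t+1})},\qquad y_t=\tilde q_t+\frac{y_{t+1}}{2(2+y_{t+1})}.$$
If $k_t$ were constant, then $y_t$ and $\tilde q_t$ would be constant as well. Hence $\Sigma$ is a positive multiple of $I_d$. $\square$

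*Proof of Corollary 2.* Dividing the weighted cost by a scalar reduces it to $(\alpha Q,R)$, where $\alpha$ is a bi-Lipschitz function of $\omega\in[0,1]$. Let $P_\alpha$ be the stationary Riccati solution, and let $M_\alpha=(P_\alpha^{-1}+BR^{-1}B^\top)^{-1}$. Derivatives with respect to $\alpha$ satisfy
$$\dot P_\alpha=Q+L_\alpha^\top\dot P_\alpha L_\alpha\succeq Q,\qquad \dot M_\alpha=M_\alpha P_\alpha^{-1}\dot P_\alpha P_\alpha^{-1}M_\alpha\succeq cI.$$
Thus $M_\alpha-M_{\alpha'}\succeq c(\alpha-\alpha')I$ for $\alpha\ge\alpha'$. By (3) and the rank assumptions, every unit vector $a$ satisfies
$$|a^\top(K_w^\infty-K_{w'}^\infty)|\asymp|\omega-\omega'|.$$
The scatter matrix of any gains $F_s$ equals
$$\frac1{2(t-1)}\sum_{s,s'<t}(F_s-F_{s'})(F_s-F_{s'})^\top,$$
and the same identity holds for $\mathrm{Var}_t$. Hence $F_s=K_{w_s}^\infty$ has $D_t[F]\asymp\mathrm{Var}_t$.

A squared jump between two runs is at most twice the sum of their squared distances from $\bar\omega_t$. Each complete run has length at least $h$ and borders at most two jumps. Therefore
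$$\sum_{s<t-1}(\omega_{s+1}-\omega_s)^2\le1+4\,\mathrm{Var}_t/h.$$
By (7) and Lemma 2(a),
$$\big|D_t^{1/2}-D_t[F]^{1/2}\big|\le C\big(1+\sqrt{\mathrm{Var}_t/h}\big).$$
For large $h$, this gives $1+D_t\asymp1+\mathrm{Var}_t$, which proves the claim. $\square$
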